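\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Worst-case moments of the search cost for the move-to-front rule: is the critical stable case extremal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under i.i.d.\ requests, the mean stationary search cost of the move-to-front rule is at most $\pi/2$ times that of the best static list. This ratio is approached by $\gamma$-stable popularities as $\gamma$ increases to $1/2$, where the mean blows up. Leisen, Lijoi and Paroissin \cite{llp} showed that the $k$-th moment blows up at $\gamma=1/(k+1)$. We ask whether this index is likewise the worst case for the $k$-th moment. Let $C_q$ be the worst ratio between the $q$-th moments of the two costs, in the limit of large costs. We prove that $C_q$ equals the critical stable value $\frac{q}{q+1}\Gamma(\frac{q}{q+1})^{q+1}$ for $0<q\le 3/2$, and is strictly larger for every $q\ge2$. We also prove that $1.656<C_2<1.666$, and that $C_q\sim \edr^{-1}\log q$ as $q\to\infty$, although the stable values are bounded. For the $k$-th factorial moment of the number of items passed over, with no limit taken, the best constant is exactly $1+H_k$, where $H_k$ is the harmonic number.

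\medskip\noindent
\textbf{Keywords} move-to-front rule $\cdot$ stable subordinator $\cdot$ optimal static list $\cdot$ sharp integral inequality

\noindent
\textbf{Mathematics Subject Classification} 60E15 $\cdot$ 60G52 $\cdot$ 68P10
\end{abstract}

\section{Introduction}
\label{sec:intro}

The move-to-front rule goes back to Tsetlin \cite{tsetlin} and McCabe \cite{mccabe}. A list holds $n$ items with popularities $p_1\ge\cdots\ge p_n>0$ summing to one. Requests are drawn independently from this distribution, and each requested item is put back in first place. The stationary search cost $S$ is the number of items that precede the requested one at equilibrium. A user who knew the popularities would keep the list in the order $1,\dots,n$, and would find the requested item at a position $R$ with $\P(R=i)=p_i$. Comparing $S$ with $R$ measures what is lost by not knowing them.

Burville and Kingman \cite{bk} proved that $\E[S]\le2\,\E[R-1]$. Chung, Hajela and Seymour \cite{chs} used Hilbert's inequality to obtain $\E[S+1]\le\frac\pi2\E[R]$. Their constant is optimal: Gonnet, Munro and Suwanda \cite{gms} had shown that it is approached when $p_i\propto i^{-2}$. Tail probabilities, which are the fault probabilities of an LRU cache, admit no such universal constant; see Franaszek and Wagner \cite{fw}. For an infinite list with $p_i\sim c\,i^{-1/\gamma}$, however, Jelenkovi\'c \cite{jel} proved that the ratio of the tails tends to $(1-\gamma)\Gamma(1-\gamma)^{1/\gamma}$, which is always less than $1.782$. More recent work includes the large-list comparison of Hattori and Hattori \cite{hh}, the monotonicity theorem of Long \cite{long}, and Coester's additive bound for the mean cost of the transposition rule \cite{coester}.

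A second line of work, started by Kingman \cite{kingman} and continued in \cite{bp,lp,kll}, takes the popularities to be random. For those generated by a $\gamma$-stable subordinator, Leisen, Lijoi and Paroissin \cite{llp} computed all the limiting moments of $S$, and found that the $k$-th is finite exactly when $\gamma<1/(k+1)$. The ranked stable popularities decay like $i^{-1/\gamma}$. So, for $k=1$, the index at which the moment blows up is also the worst case in the theorem of Chung, Hajela and Seymour.

It is natural to ask whether the other critical indices of \cite{llp} are extremal too. We know of no earlier work on the best constant for a moment other than the first. For real $q>0$ put
\begin{equation}\label{eq:defC}
C_q=\lim_{b\to\infty}\ \sup\left\{\frac{\E[S^q]}{\E[R^q]}:\ \E[R^q]\ge b\right\},
\qquad
K_q=\frac{q}{q+1}\,\Gamma\Big(\frac{q}{q+1}\Big)^{q+1},
\end{equation}
where the supremum runs over all finite lists. Because of the limit, it does not matter whether costs are counted from $0$ or from $1$. The number $K_q$ is Jelenkovi\'c's constant at the critical index $\gamma=1/(q+1)$. For integer $q$ it is also the limiting ratio of moments in the stable model (Proposition~\ref{prop:sub}). It is known that $C_1=K_1=\pi/2$, and the question is whether $C_q=K_q$ in general.

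The answer changes between the first moment and the second. We show that $C_q=K_q$ for $0<q\le3/2$, whereas $C_q>K_q$ for $q>q_0$. Here $q_0<2$ is the root of an explicit equation, and is numerically about $1.84$. We do not settle the range $3/2<q\le q_0$. For the second moment the stable case fails only narrowly, since $K_2=1.6553\ldots$ and $1.656<C_2<1.666$. For high moments it fails by an unbounded factor, since $C_q\sim\edr^{-1}\log q$. We also extend the inequality of Burville and Kingman to all factorial moments, with the best constant.

Section~\ref{sec:model} turns \eqref{eq:defC} into a variational problem for L\'evy measures and relates it to the stable model. Section~\ref{sec:moments} compares $C_q$ with $K_q$, and Section~\ref{sec:high} deals with moments of high order.

\section{Popularity profiles and the $\gamma$-stable model}
\label{sec:model}

Throughout the paper we write
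\[
r=q+1,\qquad a=\frac qr,\qquad x^{\underline k}=x(x-1)\cdots(x-k+1),
\]
so that $K_q=a\Gamma(a)^r$. We rely on the following standard description of the equilibrium; see Fill and Holst \cite{fh}.

\begin{thm}\label{thm:fh}
Let $T_1,\dots,T_n$ be independent exponential variables with rates $p_1,\dots,p_n$, independent of $R$. Then $S$ is distributed as $\#\{j:T_j<T_R\}$.
\end{thm}

A \emph{profile} is a non-zero, non-increasing, right-continuous function $N:(0,\infty)\to[0,\infty)$ with $\int_0^\infty N^r<\infty$. It is the tail $\nu(x,\infty)$ of a L\'evy measure $\nu$, with Laplace exponent
\[
\Phi(t)=\int_0^\infty(1-\edr^{-tx})\,\nu(\ddr x)=\int_0^\infty \edr^{-s}N(s/t)\,\ddr s .
\]
We call $N$ a \emph{step profile} if $\nu$ has finite support. Define
\begin{equation}\label{eq:defQ}
Q_q(N)=\frac{r\int_0^\infty\Phi^q\,(-\Phi'')\,\ddr t}{\int_0^\infty N^r\,\ddr x}
=\frac{qr\int_0^\infty\Phi^{q-1}\,\Phi'^2\,\ddr t}{\int_0^\infty N^r\,\ddr x}.
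\end{equation}
The numerators agree by Tonelli's theorem, because $\Phi(0)=\Phi'(\infty)=0$. Note that $Q_q$ is unchanged when $N(x)$ is replaced by $cN(c'x)$ with $c,c'>0$. For $q=1$, \eqref{eq:defQ} is the ratio of quadratic forms studied in \cite{chs}. For general $q$ it corresponds to the large-list limits described in \cite{jel,hh}. We need a version of these limits that is uniform over all lists.

\begin{prop}\label{prop:var}
For every $q>0$ we have $C_q=\sup_NQ_q(N)<\infty$, and the supremum may be restricted to step profiles. Moreover, every finite list satisfies
\begin{equation}\label{eq:nonasym}
\E[S^q]\le C_q\,\E[R^q]\quad(0<q\le1),\qquad
\E[S^{\underline k}]\le C_k\,\E[R^k]\quad(k=1,2,\dots).
\end{equation}
\end{prop}

\begin{proof}
Minkowski's inequality, applied to $\Phi(1/u)=\int\edr^{-s}N(us)\,\ddr s$ in $L^r(\ddr u)$, gives the classical bound (compare \cite[Chapter IX]{hlp})
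\begin{equation}\label{eq:mink}
\int_0^\infty\Phi(t)^r\,t^{-2}\,\ddr t\le\Gamma(a)^r\int_0^\infty N^r\,\ddr x .
\end{equation}
Since $t\Phi'\le\Phi$, it follows that $Q_q$ is bounded. Any profile is almost everywhere the increasing limit of step profiles with rational values. Along such a sequence $\Phi$ and $\Phi'(t)=\int(1-tx)\edr^{-tx}N(x)\,\ddr x$ converge pointwise. By Fatou's lemma, these step profiles already give the full supremum.

To a finite list we attach the profile $N(x)=\#\{i:p_i>x\}$. Then $\int N^r=\sum_ip_i\,(i^r-(i-1)^r)$, and $T_R$ has density $\sum_ip_i^2\edr^{-p_it}=-\Phi''(t)$. Hence $\Lambda=\Phi(T_R)$ satisfies
\begin{equation}\label{eq:sandwich}
Q_q(N)\,\E[(R-1)^q]\le\E[\Lambda^q]\le Q_q(N)\,\E[R^q].
\end{equation}
Given $(R,T_R)$, the cost $S$ is a sum of independent Bernoulli variables. Its mean lies in $[\Lambda-1,\Lambda]$, its variance is at most $\Lambda$, and its $k$-th factorial moment is at most $\Lambda^k$. So the conditional moments of $S$ are bounded when $\Lambda$ is bounded. As $\Lambda\to\infty$, the ratio $S/\Lambda$ tends to $1$ in conditional probability and has bounded moments of every order, uniformly over lists. Thus for each $\varepsilon>0$ there is a constant $B=B(q,\varepsilon)$ such that
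\[
\big|\E[S^q]-\E[\Lambda^q]\big|\le\varepsilon\,\E[\Lambda^q]+B,
\qquad
\E[R^q]-\E[(R-1)^q]\le\varepsilon\,\E[R^q]+B ,
\]
the second bound being elementary. By \eqref{eq:sandwich}, the difference $\E[S^q]/\E[R^q]-Q_q(N)$ tends to $0$ uniformly as $\E[R^q]\to\infty$. This gives $C_q\le\sup Q_q$.

Conversely, a step profile with rational values is, up to scaling, the profile of a list. Splitting each item into $m$ equally popular items leaves $Q_q$ unchanged, and sends $\E[R^q]$ to infinity as $m\to\infty$. Hence $C_q\ge\sup Q_q$.

Finally, \eqref{eq:nonasym} follows from \eqref{eq:sandwich}, since $\E[S^{\underline k}]\le\E[\Lambda^k]$ and, for $q\le1$, Jensen's inequality gives $\E[S^q]\le\E[\Lambda^q]$.
\end{proof}

Now let the popularities be the ranked and normalized jumps, on $[0,1]$, of a driftless subordinator with infinite L\'evy measure $\nu$. We define $S$ as in Theorem~\ref{thm:fh}, and expectations include the randomness of the popularities. This is the limiting model of \cite{llp,kll}. The $\gamma$-stable case is $\Phi(t)=t^\gamma$, for which Proposition~1 of \cite{llp} reads
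\begin{equation}\label{eq:llp}
\E[S^{\underline k}]=(k!)^2\,\frac{\Gamma(1/\gamma-k-1)}{\Gamma(1/\gamma-1)},\qquad \gamma<\frac1{k+1}.
\end{equation}
Both constants in \eqref{eq:defC} have a direct meaning in this model.

\begin{prop}\label{prop:sub}
For every integer $k\ge1$, $C_k$ is the smallest constant $C$ such that $\E[S^{\underline k}]\le C\,\E[(R-1)^{\underline k}]$ for all such subordinators. In the $\gamma$-stable case, the ratio of these two moments tends to $K_k$ as $\gamma\uparrow1/(k+1)$.
\end{prop}

\begin{proof}
Take $q=k$. Given the jumps $x_i$, with sum $W$, the two moments equal
\[
\frac1W\sum\int_0^\infty x_{i_0}^2\edr^{-tx_{i_0}}\prod_{l=1}^k(1-\edr^{-tx_{i_l}})\,\ddr t
\qquad\text{and}\qquad
\frac1{rW}\sum\min_{0\le l\le k}x_{i_l},
\]
where the sums run over ordered tuples of distinct indices $i_0,\dots,i_k$. Let $N_s$ and $\Phi_s$ be the tail and the exponent of $\edr^{-sx}\nu(\ddr x)$. Writing $1/W=\int_0^\infty\edr^{-sW}\ddr s$ and using the Mecke formula for Poisson processes, we get
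\begin{align*}
\E[S^{\underline k}]&=\int_0^\infty\edr^{-\Phi(s)}\int_0^\infty\Phi_s^k\,(-\Phi_s'')\,\ddr t\,\ddr s,\\
\E[(R-1)^{\underline k}]&=\frac1r\int_0^\infty\edr^{-\Phi(s)}\int_0^\infty N_s^{r}\,\ddr x\,\ddr s .
\end{align*}
The first identity is formula (11) of \cite{kll}. Proposition~\ref{prop:var}, applied for each $s$, gives the inequality with $C=C_k$.

For optimality, add a small multiple of $x^{-1/(2r)}\edr^{-x}$ to a nearly extremal step profile. By Fatou's lemma the resulting profile $N$ is still nearly extremal, and its L\'evy measure $\nu$ is infinite. Replace $\nu$ by $m\nu$ and let $m\to\infty$. The probability measure proportional to $\edr^{-m\Phi(s)}\ddr s$ concentrates at $0$, and $N_s\uparrow N$ as $s\downarrow0$. By Fatou's lemma again, the lower limit of the ratio of the moments is at least $Q_k(N)$.

In the stable case put $\varepsilon=1-\gamma r$. Since $N_s(x)=s^\gamma N_1(sx)$, we have $\E[(R-1)^{\underline k}]=\frac{k!}{\gamma r}\int N_1^r$. Moreover,
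\[
\frac{x^{-\gamma}}{\Gamma(1-\gamma)}-1\le N_1(x)\le\frac{x^{-\gamma}\edr^{-x}}{\Gamma(1-\gamma)} .
\]
Thus $\E[(R-1)^{\underline k}]\sim k!\,\Gamma(a)^{-r}/\varepsilon$ as $\varepsilon\downarrow0$, while \eqref{eq:llp} gives $\E[S^{\underline k}]\sim a\,k!/\varepsilon$.
\end{proof}

\section{Worst-case moments of the stationary search cost}
\label{sec:moments}

The lower bounds come from damping the stable tail by an exponential factor. Let $\psi=\Gamma'/\Gamma$ and
\[
h(q)=\frac q{q+1}+\log(q+1)+\psi\Big(\frac q{q+1}\Big)-\psi(q).
\]

\begin{prop}\label{prop:lower}
For all $q>0$ and $0<\varepsilon<1$,
\begin{equation}\label{eq:lower}
C_q\ge\frac{q(1+\varepsilon)}{r+\varepsilon}\;\frac{r^{\varepsilon}\,\Gamma(q)}{\Gamma(q+\varepsilon)}\;\Gamma\Big(\frac{q+\varepsilon}r\Big)^{r}.
\end{equation}
In particular $C_q\ge K_q$. The function $h$ has a unique zero $q_0$, which lies in $(1,2)$, and $C_q>K_q$ for every $q>q_0$.
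\end{prop}

\begin{proof}
Take $\gamma=(1-\varepsilon)/r$ and $N(x)=x^{-\gamma}\edr^{-x}/\Gamma(1-\gamma)$. Then
\[
\Phi(t)=t(1+t)^{\gamma-1},\qquad\Phi'(t)=(1+\gamma t)(1+t)^{\gamma-2},\qquad
\int_0^\infty N^r=\frac{\Gamma(\varepsilon)\,r^{-\varepsilon}}{\Gamma(1-\gamma)^r}.
\]
The substitution $s=1/(1+t)$ gives
\[
\int_0^\infty\Phi^{q-1}\Phi'^2\,\ddr t
=\int_0^1s^{\varepsilon-1}(1-s)^{q-1}\big(\gamma+(1-\gamma)s\big)^2\ddr s
=\frac{\Gamma(\varepsilon)\Gamma(q)}{\Gamma(q+\varepsilon)}\,\frac{1+\varepsilon}{r(r+\varepsilon)} .
\]
Indeed $1-\gamma=(q+\varepsilon)/r$, so under the Beta$(\varepsilon,q)$ law the variable $\gamma+(1-\gamma)s$ has mean $1/r$ and variance $\varepsilon q/(r^2(r+\varepsilon))$. Thus $Q_q(N)$ is the right-hand side of \eqref{eq:lower}.

At $\varepsilon=0$ this expression equals $K_q$, and its logarithmic derivative in $\varepsilon$ equals $h(q)$. Hence $C_q\ge K_q$, with strict inequality if $h(q)>0$. From $\psi'(x)=x^{-2}+\psi'(x+1)$ and $\psi'(x)<x^{-1}+x^{-2}$ we obtain
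\[
h'(q)=\frac1r+\frac1{r^2}-\psi'(r)+\frac{\psi'(1+a)}{r^2}>0 .
\]
It remains to note that $h(1)=\frac12-\log2<0$ and
\[
h(2)=\frac{\pi}{2\sqrt3}-\frac{\log3}2-\frac13=0.0242\ldots>0 .\qedhere
\]
\end{proof}

For $q\ne1$ the problem is not quadratic, and Hilbert's inequality no longer applies. To get upper bounds we add a derivative term to the left-hand side of \eqref{eq:mink} without changing the constant. We do this by splitting the Laplace transform into infinitely many first-order steps and collecting what is lost at each of them.

\begin{prop}\label{prop:upper}
We have $C_q\le K_q$ for $0<q\le3/2$, and $C_2\le K_2/0.994$.
\end{prop}

\begin{proof}
\emph{Step 1: a sequence of averages.}
Let $N$ be a step profile and $f(y)=\edr^{y/r}N(\edr^y)$, so that $\int_{\mathbb R}f^r=\int_0^\infty N^r$. In this proof, integrals without limits are over $y\in\mathbb R$. For $j\ge0$ set
\[
F_j(y)=\int_0^\infty\frac{s^{a+j-1}\edr^{-s}}{\Gamma(a+j)}\,f(y+\log s)\,\ddr s
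=\frac{\edr^{y/r}}{\Gamma(a+j)}\int_0^\infty s^j\edr^{-s}N(\edr^ys)\,\ddr s,
\]
and
\[
A_j=\int F_j^r,\qquad D_j=\int F_j^{q-1}F_j'^2 .
\]
Each $F_j$ is the convolution of $f$ with a probability density. Jensen's inequality and differentiation of this density give
\begin{equation}\label{eq:rec}
A_j\le\int f^r,\qquad F_{j+1}=F_j+\frac{F_j'}{a+j}.
\end{equation}
As $N$ is a step profile, $F_j$ is smooth and positive and decays exponentially at $\pm\infty$. The inequality $\int_0^xs^{j+1}\edr^{-s}\ddr s\le(j+1)\int_0^xs^j\edr^{-s}\ddr s$ shows that
\begin{equation}\label{eq:ratio}
0<\frac{F_{j+1}}{F_j}\le\frac{j+1}{a+j}.
\end{equation}
In particular $F_j'/F_j$ is bounded. So all integrals below converge, and integration by parts produces no boundary terms.

With $t=\edr^{-y}$ we have $\Phi(t)=\Gamma(a)\edr^{-y/r}F_0$ and $t\Phi'(t)=\Gamma(a)\edr^{-y/r}(F_0/r-F_0')$. Since $\int F_0^qF_0'=0$, definition \eqref{eq:defQ} becomes
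\begin{equation}\label{eq:QK}
Q_q(N)=K_q\,\frac{A_0+r^2D_0}{\int f^r}.
\end{equation}

For a given $j$ we abbreviate
\[
b=a+j,\qquad F=F_j,\qquad G=F_{j+1},\qquad v=\frac GF,\qquad u=v-1=\frac{F'}{bF}.
\]
Then $\int F^ru=0$ and $D_j=b^2\int F^ru^2$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
A_{j+1}-A_j=\int F^r(v^r-1-ru)=\frac{qr}2\int F^ru^2\alpha(v),
\end{equation}
where $\alpha(v)=2\int_0^1(1-s)(1-s+sv)^{q-1}\ddr s$.

\medskip\noindent
\emph{Step 2: the case $q\le1$.}
Take $j=0$. The function $\alpha$ is non-increasing, and $v\le1+1/q$ by \eqref{eq:ratio}. Therefore
\begin{equation}\label{eq:small}
v^r-1-ru\ge q^2u^2\big[(1+1/q)^r-1-r/q\big].
\end{equation}
The bracket is at least $1$ exactly when
\[
\chi(q):=q\log\Big(1+\frac1q\Big)-\log\frac{1+3q}{1+q}\ge0 .
\]
We have $\chi(0+)=\chi(1)=0$, $\chi'(1)=\log2-\frac34<0$ and
\[
\chi''(q)=\frac{3q-1}{q(1+q)(1+3q)^2}.
\]
So $\chi\ge0$ on $[\frac13,1]$ by convexity, and then on $(0,\frac13]$ by concavity. Now \eqref{eq:rec}, \eqref{eq:taylor} and \eqref{eq:small} give
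\[
\int f^r\ge A_1\ge A_0+\frac{q^2}{a^2}D_0=A_0+r^2D_0 ,
\]
and $Q_q(N)\le K_q$ by \eqref{eq:QK}.

\medskip\noindent
\emph{Step 3: a monotone quantity for $1<q\le2$.}
Put $z=v^{q-1}$ and $\beta(v)=\int_0^1(1-s+sv)^{q-1}\ddr s$, so that $v^q-1=qu\beta(v)$. Since $F'=b(G-F)$,
\[
\int G^{q-1}G'F'=-b\int G^{q-1}G'F=\frac bq\int(G^q-F^q)F'=b^2\int F^ru^2\beta(v).
\]
For any real $m$, the inequality $G'^2\ge2mG'F'-m^2F'^2$ therefore yields
\[
D_{j+1}\ge b^2\int F^ru^2\,\big(2m\beta(v)-m^2z\big).
\]
Combining this with \eqref{eq:taylor}, we get for every $c\ge0$
\begin{equation}\label{eq:step}
\frac2{qr}(A_{j+1}-A_j)+cD_{j+1}\ \ge\ D_j\,\inf_{v>0}\Big\{\frac{\alpha(v)}{b^2}+c\big(2m\beta(v)-m^2z\big)\Big\}.
\end{equation}
By concavity, $(1-s+sv)^{q-1}\ge1-s+sz$. Hence $\alpha\ge(2+z)/3$ and $\beta\ge(1+z)/2$, and the expression in braces is at least
\begin{equation}\label{eq:linear}
\frac2{3b^2}+cm+z\Big(\frac1{3b^2}-c\,m(m-1)\Big).
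\end{equation}

Let $j\ge1$, so that $b\ge3/2$. Define $c_j=1/(a+j-\frac7{20})$, and choose
\[
c=c_{j+1}=\frac1{b+\frac{13}{20}},\qquad m=1+\frac{b+\frac15}{3b^2}.
\]
The coefficient of $z$ in \eqref{eq:linear} is non-negative, because
\[
3b^2m(m-1)=b+\frac15+\frac13\Big(1+\frac1{5b}\Big)^2\le b+\frac15+\frac13\Big(\frac{17}{15}\Big)^2<b+\frac{13}{20}.
\]
Since $(b+\frac12)(b-\frac7{20})\ge b^2$, the remaining terms satisfy
\[
\frac2{3b^2}+cm=c\Big(1+\frac{b+\frac12}{b^2}\Big)\ge c\Big(1+\frac1{b-\frac7{20}}\Big)=c_j .
\]
By \eqref{eq:step}, the sequence $A_j+\frac{qr}2c_jD_j$, $j\ge1$, is non-decreasing.

From \eqref{eq:taylor}, the bound $\alpha\ge2/3$ and the boundedness of $A_j$, we see that $\sum_jD_j/(a+j)^2<\infty$. Hence $\liminf_jc_jD_j=0$, and \eqref{eq:rec} gives
\begin{equation}\label{eq:tail}
\int f^r\ge A_1+\frac{qr}2\,c_1D_1,\qquad c_1=\frac1{a+\frac{13}{20}}.
\end{equation}

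\medskip\noindent
\emph{Step 4: the case $1<q\le3/2$.}
Now $a\le3/5$ and $c_1\ge4/5$. We use \eqref{eq:step} with $j=0$, $c=4/5$ and $m=17/12$. Since $\frac{qr}2\cdot\frac2a=r^2$, by \eqref{eq:QK} and \eqref{eq:tail} it suffices to prove that
\begin{equation}\label{eq:last}
\frac{\alpha(v)}{a^2}-\frac2a+\frac{34}{15}\,\beta(v)-\frac{289}{180}\,z\ge0\qquad(v>0).
\end{equation}
As $1/(q-1)\ge2$, the power mean inequality gives $(1-s+sv)^{q-1}\ge(1-s+sz^2)^{1/2}$, and the right-hand side is convex in $z$. Integrating in $s$, and then taking tangents at $z=3/5$, we find
\begin{align*}
\alpha(v)&\ge\frac8{15}\Big(z+\frac2{1+z}-\frac1{2(1+z)^2}\Big)\ge\frac{47}{64}+\frac{79}{320}\,z,\\
\beta(v)&\ge\frac23\Big(z+\frac1{1+z}\Big)\ge\frac{55}{96}+\frac{13}{32}\,z .
\end{align*}
For a fixed number $\alpha>3/5$, the function $x\mapsto\alpha/x^2-2/x$ decreases on $(0,3/5]$. So the left-hand side of \eqref{eq:last} is at least
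\[
\frac{25}9\Big(\frac{47}{64}+\frac{79}{320}z\Big)-\frac{10}3+\frac{34}{15}\Big(\frac{55}{96}+\frac{13}{32}z\Big)-\frac{289}{180}z
=\frac1{192}+\frac z{960}>0 .
\]

\medskip\noindent
\emph{Step 5: the case $q=2$.}
Here $a=2/3$ and $c_1=60/79>3/4$, so \eqref{eq:tail} gives $\int f^3\ge A_1+D_1/a^2$. Take $j=0$ and, for constants $m$ and $\delta$, put $Y=F(mu-\delta)=mG-(m+\delta)F$. Then
\[
\frac{D_1}{a^2}\ge\frac2a\int GG'Y-\int GY^2=\frac{m+\delta}a\int G^2F'-\int GY^2 ,
\]
and consequently
\[
\int f^3\ge\int F^3\Big[(1+u)^3+(m+\delta)u(1+u)^2-(1+u)(mu-\delta)^2\Big].
\]
The term linear in $u$ integrates to zero. The cubic term vanishes if $\delta=m^2-m-1$, and what remains in the bracket is $1-\delta^2+(1+m^2+2m\delta)u^2$. For $m=1.652$ we have $\delta=0.077104$, $1-\delta^2>0.994$ and $1+m^2+2m\delta>3.98$. Hence
\[
\int f^3\ge0.994\int F^3(1+4u^2)=0.994\,(A_0+9D_0),
\]
and \eqref{eq:QK} completes the proof.
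\end{proof}

Propositions~\ref{prop:lower} and~\ref{prop:upper} together answer the question raised in the introduction.

\begin{thm}\label{thm:main}
For $0<q\le3/2$,
\[
C_q=\frac q{q+1}\,\Gamma\Big(\frac q{q+1}\Big)^{q+1}.
\]
For $q>q_0$, and in particular for all $q\ge2$, the constant $C_q$ is strictly larger than this value. Thus, among the moments of integer order, the critical stable case is extremal only for the first.
\end{thm}

For instance, $K_2=\frac23\Gamma(\frac23)^3=1.6553\ldots$, while \eqref{eq:lower} with $\varepsilon=1/25$ has the value $1.6562\ldots$. Therefore
\[
K_2<1.656<C_2<1.666 .
\]
By \eqref{eq:nonasym}, every finite list satisfies $\E[S(S-1)]<\frac53\E[R^2]$. For the third moment, $K_3=1.691\ldots$, while $\varepsilon=1/5$ gives $C_3>1.714$.

\section{Moments of high order}
\label{sec:high}

The stable values $K_q$ stay bounded as $q\to\infty$. Much larger ratios come from nearly flat profiles, that is, from lists in which almost all items are equally popular and a small fraction are less so.

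\begin{prop}\label{prop:highlow}
We have $\liminf_{q\to\infty}C_q/\log q\ge1/\edr$.
\end{prop}

\begin{proof}
For any profile, writing $g=\Phi^r$ turns \eqref{eq:defQ} into
\begin{equation}\label{eq:fisher}
Q_q(N)\int_0^\infty N^r\,\ddr x=a\int_0^\infty\frac{g'^2}g\,\ddr t .
\end{equation}
Let $L=\log r$ and $N(x)=\edr^{-x/r}\ind_{\{x<L\}}$. Then $\int N^r\le1$ and $g=g_1g_2$, where
\[
g_1(t)=\Big(1+\frac1{rt}\Big)^{-r}\ge\edr^{-1/t},\qquad g_2(t)=\big(1-\edr^{-L(t+1/r)}\big)^r .
\]
Both factors increase, so $g'^2/g\ge g_1\,g_2'^2/g_2$. The substitution $s=r\edr^{-L(t+1/r)}$, whose inverse is $t(s)=a-(\log s)/L$, gives
\[
Q_q(N)\ge aL\int_0^{r^a}\edr^{-1/t(s)}\,s\,(1-s/r)^{r-2}\,\ddr s .
\]
The integrand tends to $\edr^{-1}s\,\edr^{-s}$, and we conclude by Fatou's lemma.
\end{proof}

\begin{prop}\label{prop:highup}
We have $\limsup_{q\to\infty}C_q/\log q\le1/\edr$.
\end{prop}

\begin{proof}
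Fix $M>1$ and $\delta,\theta\in(0,1)$, and let $q>M$. Let $N$ be a step profile with $\int N^r=1$. Put
\[
g=\Phi^r,\qquad\sigma=\frac{tg'}g,\qquad\ell=-\frac{t\Phi''}{\Phi'},\qquad\mu(\ddr t)=\frac{g'}t\,\ddr t=\frac{\sigma g}{t^2}\,\ddr t .
\]
By \eqref{eq:fisher}, $Q_q(N)=a\int\sigma\,\ddr\mu$. The function $g/t$ vanishes at $0$ and at $\infty$, so \eqref{eq:mink} shows that $\mu$ has mass $\int g\,t^{-2}\ddr t\le\Gamma(a)^r$. We also have $\sigma\le r$, $\sigma(0+)=r$ and $\sigma(\infty)=0$. Hence the set $U=\{\sigma>M\}$ is bounded and contains all small $t$.

We first reduce the problem to an estimate of $\mu(U)$. Since $t\sigma'=\sigma(1-\ell-\sigma/r)$, we have almost everywhere
\[
\frac{\ddr}{\ddr t}\Big[\frac gt\,(\sigma-M)_+\Big]=\frac g{t^2}\,\big(a\sigma^2-M\sigma-\ell\sigma+M\big)\ind_U .
\]
The left-hand side integrates to zero. Thus $a\int_U\sigma\,\ddr\mu\le\int_U(M+\ell)\,\ddr\mu$.

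Next, $\Phi'$ is log-convex, so $\Phi'(s)\ge\Phi'(t)\,\edr^{\ell(t)(1-s/t)}$. Integrating over $0<s<t$ gives $(\edr^\ell-1)/\ell\le r/\sigma$. On $U$ it follows that $\ell\le L_r$, where $L_r$ is the positive solution of $(\edr^L-1)/L=r$. Note that $L_r\sim\log q$. Since $\sigma\le M$ outside $U$, we obtain
\begin{equation}\label{eq:split}
Q_q(N)\le M\,\Gamma(a)^r+L_r\,\mu(U).
\end{equation}

To estimate $\mu(U)$, define $t_1=\sup U$ and $t_{j+1}=\sup\big(U\cap(0,\delta t_j]\big)$. The intervals $(\delta t_j,t_j]$ cover $U$, and $\sigma(t_j)\ge M$. Put $\eta=M^{-1/2}$. As $\log g$ is concave, $g((1-\eta)t_j)\le\edr^{-\sqrt M}g(t_j)$. Treating $t>(1-\eta)t_j$ and $t\le(1-\eta)t_j$ separately in each interval, we get
\begin{equation}\label{eq:cover}
\mu(U)\le\Big(\frac1{1-\eta}+\frac{\edr^{-\sqrt M}}\delta\Big)\sum_{j\ge1}\frac{g(t_j)}{t_j}.
\end{equation}

Let $\omega(s)=\edr^{-\theta|\log s|}$. H\"older's inequality, applied to $\Phi(t)=\int\edr^{-s}N(s/t)\,\ddr s$, gives
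\[
\frac{g(t)}t\le\kappa_q\int_0^\infty N(x)^r\,\omega(tx)\,\ddr x,\qquad
\kappa_q=\Big(\int_0^\infty\edr^{-s}\,\edr^{(\theta|\log s|-s)/q}\,\ddr s\Big)^q .
\]
As $q\to\infty$, $\kappa_q\to\edr^{\theta\lambda-1}$, where $\lambda=\int_0^\infty\edr^{-s}|\log s|\,\ddr s$. For each $x$ the points $\log(t_jx)$ are at least $\log(1/\delta)$ apart. Hence $\sum_j\omega(t_jx)\le1+2\delta^{\theta/2}/(1-\delta^\theta)$, and
\begin{equation}\label{eq:lacunary}
\sum_{j\ge1}\frac{g(t_j)}{t_j}\le\kappa_q\Big(1+\frac{2\delta^{\theta/2}}{1-\delta^\theta}\Big).
\end{equation}

Together, \eqref{eq:split}, \eqref{eq:cover} and \eqref{eq:lacunary} bound $Q_q(N)$ independently of $N$. Since $\Gamma(a)^r$ stays bounded as $q\to\infty$,
\[
\limsup_{q\to\infty}\frac{C_q}{\log q}\le\Big(\frac1{1-M^{-1/2}}+\frac{\edr^{-\sqrt M}}\delta\Big)\Big(1+\frac{2\delta^{\theta/2}}{1-\delta^\theta}\Big)\edr^{\theta\lambda-1}.
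\]
Let $M\to\infty$, then $\delta\to0$, and finally $\theta\to0$.
\end{proof}

The two propositions determine the growth of the worst ratio.

\begin{thm}\label{thm:high}
As $q\to\infty$, $\;C_q\sim\edr^{-1}\log q$.
\end{thm}

By Proposition~\ref{prop:sub}, $C_k$ is the worst ratio of factorial moments for popularities generated by a subordinator. When all popularities are allowed, the worst ratio can be found exactly. Let $H_k=1+\frac12+\cdots+\frac1k$.

\begin{thm}\label{thm:harm}
For every integer $k\ge1$ and every finite list,
\[
\E[S^{\underline k}]\le(1+H_k)\,\E[(R-1)^{\underline k}] ,
\]
and $1+H_k$ cannot be replaced by a smaller constant.
\end{thm}

\begin{proof}
Count the sets $J$ formed by the requested item and $k$ of the items that precede it. Theorem~\ref{thm:fh} gives
\[
\E\binom Sk=\sum_{|J|=k+1}\ \sum_{i\in J}p_i\,\P\Big(T_i=\max_{j\in J}T_j\Big),\qquad
\E\binom{R-1}k=\sum_{|J|=k+1}p_{\max J}.
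\]
Fix $J$, put $l=\max J$, and let $I$ be the index of the largest $T_j$ with $j\in J\setminus\{l\}$. The inner sum equals
\[
p_l\,\P(T_l>T_I)+\E\big[p_I(1-\edr^{-p_lT_I})\big]\le p_l\big(1+\E[p_IT_I]\big)\le p_l\,(1+H_k).
\]
The last inequality holds because the $k$ variables $p_jT_j$ are independent standard exponentials, whose maximum has mean $H_k$. Summing over $J$ proves the bound.

For optimality take $n=k+1$ and $p_1=\cdots=p_k$. Then $\E[p_IT_I]=H_k$, and the left-hand side of the last display, divided by $p_{k+1}$, tends to $1+H_k$ as $p_{k+1}\to0$.
\end{proof}

For $k=1$ this is the bound of Burville and Kingman. For $k=2$ and $k=3$ the constants are $5/2$ and $17/6$. The inequality extends to random popularities by conditioning. Comparing it with Theorem~\ref{thm:high}, we see that for large $k$ the restriction to subordinators improves the worst ratio by a factor tending to $\edr$.

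\end{document}
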